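\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tw}{tw}
\newenvironment{proof}{\noindent\textsc{Proof. }}{\hfill$\Box$\par\medskip}

\begin{document}

\title{How much must tit-for-tat see?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In symmetric two-player exact potential games, tit-for-tat has bounded total loss without using any payoff information, but it needs to see the opponent's action. We determine how far this requirement can be weakened in finite games. The imitator knows only a linear class to which the game belongs and observes no payoffs. He receives public signals about the opponent's action from a finite menu of experiments with finitely many outcomes. His optimal worst-case expected loss over $T$ periods is always of order $1$, $\log T$, $\sqrt{T}$, or $T$, and we characterize the four cases in terms of unbiased estimators. For the class of all exact potential games, bounded loss requires that each action have a signal that proves it was played. If actions have many components that interact along a graph and the imitator can inspect $k$ of them per period, bounded loss is possible when the graph has treewidth less than $k$. This condition is also necessary if the components take sufficiently many values.

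\medskip
\noindent \textbf{JEL-Classifications: } C72, C73, D83.
\end{abstract}

\section{Introduction}

Tit-for-tat repeats the opponent's last action. Duersch, Oechssler, and Schipper (2014) proved that in a symmetric two-player game this rule is essentially unbeatable if and only if the game has an exact potential. In such a game no opponent can get ahead, in total, by more than the largest one-period payoff difference. The guarantee needs no knowledge of the payoffs, which tit-for-tat never consults. It does need the opponent's action to be seen completely and without error.

This paper asks how much of the opponent's action has to be seen. We fix a finite action set, a linear class of exact potential games, and a finite monitoring structure that generates public signals about the opponent's action. We then consider all rules that, like tit-for-tat, do not observe payoffs. They may randomize and have unlimited memory. Our main result is that the smallest expected total loss that can be guaranteed over $T$ periods has one of four orders: $1$, $\log T$, $\sqrt T$, or $T$. Which one obtains is decided by three linear conditions on the signals. The first of these conditions is the exact limit of the theorem of Duersch, Oechssler, and Schipper. Where it holds, a suitable rule retains their guarantee up to a constant factor. Where it fails, no rule does.

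A small example shows what is involved. Each player chooses an effort in $\{0,1,2,3\}$. A player with effort $x$ who faces effort $y$ earns $b(x+y)+cx$, where $b(\cdot)$ is a common benefit and $c$ is a private net return. The imitator does not know the sign of $c$, so he is safe only if he matches the opponent's expected total effort.\footnote{As in Duersch, Oechssler, and Schipper (2014), the imitator is ``he'' and the opponent is ``she''.} Efforts $0$ and $3$ are reported to him correctly. Efforts $1$ and $2$ are mistaken for each other with probability $\alpha\in(0,1/2)$. If he copies the report, he supplies $1+\alpha$ per period against a constant effort of $1$, and his loss can grow linearly. He can remove this bias by valuing the reports as follows.
\begin{equation}\label{table}
\begin{array}{l|cccc}
\text{report} & 0 & 1 & 2 & 3\\ \hline
\text{estimated effort}\rule{0pt}{4ex} & 0 & \dfrac{1-3\alpha}{1-2\alpha} & \dfrac{2-3\alpha}{1-2\alpha} & 3
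\end{array}
\end{equation}
For $\alpha\le 1/3$ all four numbers lie in $[0,3]$. He can then answer each report with a lottery that has the corresponding mean, and his loss is bounded. For $\alpha>1/3$ the second number is negative. He cannot supply negative effort, but he can carry a balance forward. An opponent who sees the reports can now wait until a run of bad luck has pushed this balance to order $-\log T$, and then stop working for good. Our theorem shows that no rule avoids a loss of order $\log T$ in this case. If private returns may also be quadratic, the loss is of order $\sqrt T$ for every $\alpha\in(0,1/2)$.

Our second result concerns limited attention. Suppose an action has $d$ components, such as the outputs of a multiproduct firm, and relative payoffs involve pairwise interactions along a graph. The imitator can inspect $k$ components per period. If the graph has treewidth less than $k$, a simple rule that splices together fragments of past actions has bounded loss, although it may never see a complete action. Otherwise, provided the components take sufficiently many values, every rule loses at least order $\sqrt T$. This gives a sharp threshold for an effect that Rivkin (2000) studied in a different model: interactions among a firm's decisions protect it against imitators.

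The closest work after Duersch, Oechssler, and Schipper is on zero-determinant strategies. Ueda (2022) showed that tit-for-tat is unbeatable exactly when it is a zero-determinant strategy that equalizes average payoffs. Hao, Rong, and Zhou (2015), Mamiya and Ichinose (2019), and Ueda and Tanaka (2020) study zero-determinant strategies under imperfect monitoring. They consider memory-one strategies and long-run averages in a given game. Feldman, Kalai, and Tennenholtz (2010) showed that a player who sees no payoffs but monitors actions perfectly can hold his loss to $O(\sqrt T)$ in all finite symmetric games.

Our problem is also related to approachability (Blackwell, 1956) with partial monitoring. Perchet (2011) characterized the approachable convex sets, and Kwon and Perchet (2017) obtained the average rate $T^{-1/2}$ for signals that do not depend on the player's decision. The boundary between linear and sublinear loss below, and the upper bound $O(\sqrt T)$, are standard from that point of view. We include their short proofs for completeness. Our contribution is to determine, for every finite monitoring structure, when $\sqrt T$ can be beaten and by how much. Mannor and Perchet (2013) distinguish fast from slow approachability under perfect monitoring. Bart\'ok et al.\ (2014) classify partial monitoring problems by regret, a different criterion that leads to the orders $0$, $\sqrt T$, $T^{2/3}$, and $T$, up to logarithmic factors.

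Section~\ref{model} sets up the model, and Section~\ref{estimators} introduces the three conditions. Section~\ref{results} contains the theorems, their proofs, and examples. Section~\ref{discussion} discusses the scope of the results.

\section{Model}\label{model}

Let $(X,\pi)$ be a symmetric two-player game with a finite action set $X$, and let $\Delta(x,y)=\pi(x,y)-\pi(y,x)$ be the relative payoff. The game has an exact potential in the sense of Monderer and Shapley (1996) if and only if
\[
\Delta(x,y)=f(x)-f(y)
\]
for some $f:X\to\R$ (Duersch, Oechssler, and Schipper, 2014, Remark 1 and the proof of Proposition 1). We call $f$ a \emph{score} of the game. The largest one-period payoff difference is $\osc f=\max f-\min f$.

The imitator knows only that the score lies in a linear subspace $F\subseteq\R^X$. We assume that $F$ contains the constants and at least one nonconstant function. The choice $F=\R^X$ gives all exact potential games. Smaller spaces express structural knowledge, for instance that costs are linear.

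\begin{defin}[Monitoring structure]
A monitoring structure consists of a finite nonempty set $E$ of experiments, disjoint finite sets of signals $S_e$ for $e\in E$, and functions $\lambda_s:X\to[0,1]$ with $\sum_{s\in S_e}\lambda_s(x)=1$ for all $e$ and $x$. We write $S=\bigcup_e S_e$.
\end{defin}

In each period $t=0,1,\dots$ the opponent chooses an action $x_t$. At the same time the imitator chooses an action $y_t$ and an experiment $e_t$. Then a signal $s_t\in S_{e_t}$ is drawn, with probabilities $\lambda_s(x_t)$. The public history is $h_t=(y_0,s_0,\dots,y_{t-1},s_{t-1})$. A single experiment describes ordinary observation noise, while several experiments let the imitator decide where to look.

\begin{defin}[Rule]
A rule $\rho$ assigns to each public history $h$ a probability distribution $\rho(\cdot\mid h)$ on $X\times E$. It may depend on $F$ and on the monitoring structure, but not on the score.
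\end{defin}

By Kuhn's theorem, this covers rules with hidden random states. The opponent knows the game and the rule. Her strategy may depend on the public history and on her own past actions.

\begin{defin}[Loss]
The loss of a rule $\rho$ over $T\ge1$ periods is
\[
L_T(\rho)=\sup\ \Ex\sum_{t=0}^{T-1}\big(f(x_t)-f(y_t)\big),
\]
where the supremum is over all $f\in F$ with $\osc f\le1$ and all strategies of the opponent. The minimax loss is $V_T=\inf_\rho L_T(\rho)$.
\end{defin}

Under perfect monitoring, essential unbeatability of tit-for-tat is the statement that its loss is at most $1$ for all $T$. The rule in the definition of $V_T$ may depend on $T$, so lower bounds on $V_T$ also apply to an imitator who knows the horizon. Since $F=-F$, for every strategy of the opponent and every $f\in F$ with $\osc f\le 1$ we have
\begin{equation}\label{twosided}
\Big|\,\Ex\sum_{t=0}^{T-1}\big(f(x_t)-f(y_t)\big)\Big|\le L_T(\rho).
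\end{equation}

Throughout, $u$ is the uniform distribution on $X$, and $\ip{\sigma}{f}=\sum_x\sigma(x)f(x)$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $F$ and the monitoring structure, but not on $T$.

\section{Unbiased estimators}\label{estimators}

The loss is governed by how well scores can be estimated from a single signal.

\begin{defin}[Estimator]
A function $g:S\to\R$ is an estimator of $f$ if it is unbiased when the experiment is drawn uniformly, that is,
\[
\frac1{|E|}\sum_{s\in S}\lambda_s(x)g(s)=f(x)\quad\text{for all }x\in X.
\]
It is exact at zero if $g(s)=0$ whenever $\lambda_s(x)>0$ for some $x$ with $f(x)=0$.
\end{defin}

\begin{defin}[Three conditions]
The class $F$ and the monitoring structure satisfy
\begin{itemize}
\item[\emph{(N)}] if every $f\in F$ with $\min f=0$ has a nonnegative estimator;
\item[\emph{(Z)}] if every $f\in F$ with $\min f=0$ has an estimator that is exact at zero;
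\item[\emph{(U)}] if every $f\in F$ with $\min f=0$ has an estimator.
\end{itemize}
\end{defin}

A nonnegative random variable with mean zero vanishes, so (N) implies (Z). Clearly (Z) implies (U). The existence of nonnegative unbiased estimators has been studied in statistics for other purposes; see Jacob and Thiery (2015).

It is useful to describe $F$ by a polytope. Let $\phi_1,\dots,\phi_n$ be a basis of $\{f\in F:\ip{u}{f}=0\}$, let $\phi=(\phi_1,\dots,\phi_n):X\to\R^n$, and let $P$ be the convex hull of $\phi(X)$. For $w\neq0$ the function $w\cdot\phi$ is nonzero and has mean zero, so its maximum is positive. Hence $0$ is interior to $P$, and
\[
P=\{z\in\R^n: a_i\cdot z\le1,\ i=1,\dots,m\},
\]
with one inequality for each facet. Since $P$ is bounded, the $a_i$ span $\R^n$, and $\max_i a_i\cdot z>0$ for $z\ne0$. The \emph{facet scores} $\ell_i=1-a_i\cdot\phi$ belong to $F$ and have minimum zero.

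\begin{rem}\label{facets}
Each of \emph{(N)}, \emph{(Z)}, and \emph{(U)} needs to be checked only for $\ell_1,\dots,\ell_m$. It therefore amounts to the feasibility of finitely many linear programs.
\end{rem}

Indeed, by linear programming duality every $f\in F$ with $\min f=0$ is a nonnegative combination of facet scores. Those with positive weight vanish wherever $f$ does. The same combination of their estimators then has the required property.

\section{Results}\label{results}

The three conditions determine the order of the minimax loss.

\begin{theo}\label{main}
Let $X$ be finite, let $F\subseteq \R^X$ be a linear space that properly contains the constants, and fix a monitoring structure with public signals. Then, as $T\to\infty$,
\[
V_T=\begin{cases}
\Theta(1) & \text{if \emph{(N)} holds},\\
\Theta(\log T) & \text{if \emph{(Z)} holds and \emph{(N)} fails},\\
\Theta(\sqrt T) & \text{if \emph{(U)} holds and \emph{(Z)} fails},\\
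\Theta(T) & \text{if \emph{(U)} fails}.
\end{cases}
\]
In each case the order is attained by a rule that does not depend on $T$.
\end{theo}

\begin{proof}
Every rule has $L_T\le T$, and the other upper bounds are the content of Proposition~\ref{ledger} below. For the lower bounds, fix $T$ and a rule $\rho$, and write $L=L_T(\rho)$.

First, take $f\in F$ with $\osc f=1$. By changing only her last action from a minimizer to a maximizer of $f$, the opponent changes the expectation in (\ref{twosided}) by $1$. Hence $L\ge1/2$.

If one of the three conditions fails, let $\ell\in F$ be a function for which it fails, scaled so that $\min\ell=0$ and $\max\ell=1$. The constants chosen below depend on neither $\rho$ nor $T$.

\medskip\noindent\emph{(a) Suppose (U) fails.} Then $\ell$ is not in the span of the $\lambda_s$. So there is $\sigma\in\R^X$ with $\ip{\sigma}{\lambda_s}=0$ for all $s$ and $\ip{\sigma}{\ell}>0$. Summing over $s\in S_e$ gives $\ip{\sigma}{1}=0$. After scaling $\sigma$, both $u+\sigma$ and $u-\sigma$ are probability distributions. Independent draws from either one induce the same distribution of public histories. By (\ref{twosided}), $L\ge T\ip{\sigma}{\ell}$.

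\medskip\noindent\emph{(b) Suppose (Z) fails.} We compare three opponents whose expected totals of $\ell$ are in arithmetic progression, and show that the imitator's expected totals must be almost log-convex.

Let $X_0=\{x:\ell(x)=0\}$, let $\nu$ be uniform on $X_0$, and let $S_0=\{s:\ip{\nu}{\lambda_s}>0\}$. By assumption $\ell$ is not in the span of $\{\lambda_s:s\notin S_0\}$. So there is $\sigma\in\R^X$ with
\[
\ip{\sigma}{\lambda_s}=0\ \text{ for all } s\notin S_0,\qquad \ip{\sigma}{\ell}>0 .
\]
Adding a multiple of $\nu$ affects neither property, so we may assume $\ip{\sigma}{1}=0$. Scale $\sigma$ so that $u\pm\sigma\ge0$. Put $a=\ip{u}{\ell}$ and $b=\ip{\sigma}{\ell}$, so that $0<b\le a$. For $0<\varepsilon\le1/2$ and $\theta\in\{-1,0,1\}$, let the opponent draw her actions independently from
\[
\mu_\theta=(1-\varepsilon)\nu+\varepsilon(u+\theta\sigma).
\]
With $C=\max_{s\in S_0}\big(2\ip{\sigma}{\lambda_s}/\ip{\nu}{\lambda_s}\big)^2$, every signal $s\in S$ satisfies
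\[
\ip{\mu_1}{\lambda_s}\ip{\mu_{-1}}{\lambda_s}
=\ip{\mu_0}{\lambda_s}^2-\varepsilon^2\ip{\sigma}{\lambda_s}^2
\ge(1-C\varepsilon^2)\ip{\mu_0}{\lambda_s}^2 .
\]
Fix $c\in(0,1/2]$ with $Cc^2\le b^2/(2a^2)$, and take $\varepsilon=c/\sqrt T$.

Let $\mathbb P_\theta$ be the resulting distribution of $h_T$. The probability of a history is a product of the rule's probabilities, which do not involve $\theta$, and the factors $\ip{\mu_\theta}{\lambda_{s_t}}$. Therefore
\[
\mathbb P_1(h_T)\,\mathbb P_{-1}(h_T)\ge(1-C\varepsilon^2)^T\,\mathbb P_0(h_T)^2\ge\Big(1-\frac{b^2}{2a^2}\Big)\mathbb P_0(h_T)^2 .
\]
The total $Y=\sum_{t<T}\ell(y_t)$ is a nonnegative function of $h_T$, so the Cauchy--Schwarz inequality gives
\[
\Ex_1[Y]\;\Ex_{-1}[Y]\ge\Big(1-\frac{b^2}{2a^2}\Big)\Ex_0[Y]^2 .
\]
By (\ref{twosided}), $|\Ex_\theta[Y]-\varepsilon T(a+\theta b)|\le L$. Put $\beta=L/(\varepsilon T)$. If $\beta<a$, it follows that
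\[
(a+\beta)^2-b^2\ge\Big(1-\frac{b^2}{2a^2}\Big)(a-\beta)^2\ge(a-\beta)^2-\frac{b^2}2,
\]
and so $\beta\ge b^2/(8a)$. This also holds if $\beta\ge a$. Hence $L\ge cb^2\sqrt T/(8a)$.

\medskip\noindent\emph{(c) Suppose (N) fails.} Then $\ell$ is not in the cone generated by the $\lambda_s$. By Farkas' lemma there is $\sigma\in\R^X$ with $\ip{\sigma}{\lambda_s}\ge0$ for all $s$ and $\ip{\sigma}{\ell}<0$. In particular $\ip{\sigma}{1}\ge0$. After adding a small positive multiple of $u$ and rescaling, we have
\[
\ip{\sigma}{\lambda_s}\ge0\ \text{ for all }s,\qquad \ip{\sigma}{1}=1,\qquad \ip{\sigma}{\ell}=-\gamma<0 .
\]
Thus $\sigma$ is not a mixed action, but it induces a genuine distribution of signals in each experiment. It looks like an opponent whose score is lower than any that the imitator can produce. Fix $K\ge2$ with $|\sigma(x)|\le Ku(x)$ for all $x$.

Define $H$ on public histories by backward induction. Put $H=0$ on histories of length $T$. For shorter histories put $H(h)=\max_x H(h;x)$, where
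\[
H(h;x)=\sum_{y,e}\rho(y,e\mid h)\Big[\ell(y)+\sum_{s\in S_e}\lambda_s(x)H(h,y,s)\Big]-\ell(x).
\]
This is the most that the opponent can still gain after $h$ when the score is $-\ell$. Choosing $x$ with $\ell(x)=0$ shows inductively that $H\ge0$. Moreover $H(h_0)\le L$. Let
\[
\kappa(h)=\sum_xu(x)\big(H(h)-H(h;x)\big),
\]
a sum of nonnegative terms.

Let $\Ex_u$ refer to the opponent who draws her actions independently from $u$, and put $D_t=\Ex_u\sum_{\tau<t}(\ell(y_\tau)-\ell(x_\tau))$. She can follow $u$ before period $t$ and play a maximizer of $\ell$ from then on. All later terms are then nonpositive, so (\ref{twosided}) gives $D_t\ge-L$. She can also follow $u$ before period $t$ and then play so as to attain $H$, which gives $D_t+\Ex_uH(h_t)\le L$. Finally, telescoping yields $H(h_0)=D_T+\sum_{t<T}\Ex_u\kappa(h_t)$. Consequently
\begin{equation}\label{slack}
\Ex_uH(h_t)\le2L\ \text{ for all }t\le T,\qquad \sum_{t<T}\Ex_u\kappa(h_t)\le2L .
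\end{equation}

Let $J=\lfloor\log T/(2\log K)\rfloor$, so that $J\le K^J\le\sqrt T$. We may assume $J\ge1$. The horizon contains at least $T/(2J)$ disjoint blocks of $J$ consecutive periods. By (\ref{slack}), one of them, starting in period $t$ say, satisfies
\begin{equation}\label{block}
\sum_{\tau=t}^{t+J-1}\Ex_u\kappa(h_\tau)\le\frac{4LJ}{T}.
\end{equation}
Let $\mathbb Q$ be the following distribution of public histories of length $t+J$. The imitator follows $\rho$. Given his experiment, signal $s$ has probability $\ip{u}{\lambda_s}$ before the block and $\ip{\sigma}{\lambda_s}$ within it. For $\tau$ in the block,
\begin{align*}
H(h_\tau)&=\sum_x\sigma(x)H(h_\tau;x)+\sum_x\sigma(x)\big(H(h_\tau)-H(h_\tau;x)\big)\\
&\ge\Ex_{\mathbb Q}\big[\ell(y_\tau)+H(h_{\tau+1})\mid h_\tau\big]+\gamma-K\kappa(h_\tau).
\end{align*}
Since $\ip{\sigma}{\lambda_s}\le K\ip{u}{\lambda_s}$ and $\kappa\ge0$, we have $\Ex_{\mathbb Q}\kappa(h_\tau)\le K^{\tau-t}\,\Ex_u\kappa(h_\tau)$. Take expectations under $\mathbb Q$ and sum over the block. Using $\ell\ge0$, $H\ge0$, (\ref{slack}), and (\ref{block}), we obtain
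\[
2L\ \ge\ \Ex_uH(h_t)\ =\ \Ex_{\mathbb Q}H(h_t)\ \ge\ \gamma J-K^J\,\frac{4LJ}{T}\ \ge\ \gamma J-4L .
\]
Hence $L\ge\gamma J/6$, which is of order $\log T$.
\end{proof}

One construction gives all three nontrivial upper bounds. The imitator keeps a ledger $z\in\R^n$ that estimates the accumulated difference $\sum_t(\phi(x_t)-\phi(y_t))$. When the ledger is large in direction $a_i$, he would like to play a zero of $\ell_i$ and to record the next signal using a good estimator of $\ell_i$. The difficulty is that several directions may demand this at once. Their facet scores need not have a common zero, and their estimators need not satisfy the linear relations that the scores satisfy. A slight displacement of the facets removes both conflicts.

Call $I\subseteq\{1,\dots,m\}$ \emph{admissible} if the vectors $a_i$, $i\in I$, are linearly independent and some $y_I\in X$ has $\ell_i(y_I)=0$ for all $i\in I$. The empty set is admissible.

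\begin{lem}\label{perturb}
There are $r\in[1,2]^m$ and $\delta\in(0,1)$ such that, with $\omega(z)=\max_i a_i\cdot z/r_i$, the set
\[
I(z)=\{i:\ a_i\cdot z/r_i>(1-\delta)\,\omega(z)\}
\]
is admissible for every $z\in\R^n$.
\end{lem}

\begin{proof}
This is the usual perturbation of a polytope to a simple one. For $r\in[1,2]^m$ let $P_r=\{z:a_i\cdot z\le r_i\text{ for all }i\}\subseteq2P$. Call $I$ $r$-tight if some $z\in P_r$ has $a_i\cdot z=r_i$ for all $i\in I$.

Suppose $I$ is $r$-tight along a sequence $r\to(1,\dots,1)$. By compactness, the facets in $I$ meet in a nonempty face of $P$. This face contains a vertex $\phi(y)$, and $y$ is a common zero of the $\ell_i$, $i\in I$. There are finitely many sets $I$, so for all $r$ in a small cube $[1,1+\varepsilon]^m$ every $r$-tight set has a common zero.

For each $I$ whose vectors are dependent, fix a nontrivial relation $\sum_{i\in I}c_ia_i=0$. Then $I$ can be $r$-tight only if $\sum_{i\in I}c_ir_i=0$. Choose $r$ in the cube and outside these finitely many hyperplanes. Now every $r$-tight set is admissible.

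For an inadmissible $I$ we thus have $\max_{z\in P_r}\min_{i\in I}a_i\cdot z/r_i<1$. Choose $\delta\in(0,1)$ so that all these maxima are at most $1-\delta$. If $z\neq0$, then $z/\omega(z)\in P_r$, so $I(z)$ is admissible. Finally, $I(0)$ is empty.
\end{proof}

Assume (U), and fix an estimator $g_i$ of each $\ell_i$. Take all of them nonnegative if (N) holds, and exact at zero if (Z) holds. For each admissible $I$ fix $y_I$, and extend $I$ to a set $I'$ such that $(a_i)_{i\in I'}$ is a basis of $\R^n$. Define $\hat\phi_I:S\to\R^n$ by
\[
a_i\cdot\hat\phi_I(s)=1-g_i(s)\qquad(i\in I').
\]
Since $1-g_i$ is an estimator of $a_i\cdot\phi$ for each $i\in I'$, the vector $\hat\phi_I$ is an estimator of $\phi$.

\begin{defin}[Ledger rule]
Start from $z_0=0$. In period $t$ let $I_t=I(z_t)$, play $y_t=y_{I_t}$, draw the experiment uniformly from $E$, and set
\[
z_{t+1}=z_t+\hat\phi_{I_t}(s_t)-\phi(y_t).
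\]
\end{defin}

\begin{prop}\label{ledger}
The loss of the ledger rule is $O(1)$ under \emph{(N)}, $O(\log T)$ under \emph{(Z)}, and $O(\sqrt T)$ under \emph{(U)}.
\end{prop}

\begin{proof}
Fix a strategy of the opponent. Given the past and $x_t$, the signal $s_t$ has probabilities $\lambda_s(x_t)/|E|$, and $I_t$ is already determined. Hence $\Ex z_T=\Ex\sum_{t<T}(\phi(x_t)-\phi(y_t))$. A score with $\osc f\le1$ equals a constant plus $w\cdot\phi$, where $w\cdot z\le1$ on $P$ because $w\cdot\phi$ has mean zero. Since $z_T\in 2\omega(z_T)P$,
\begin{equation}\label{lossledger}
\Ex\sum_{t<T}\big(f(x_t)-f(y_t)\big)=\Ex[w\cdot z_T]\le2\,\Ex\,\omega(z_T).
\end{equation}

Next we bound the ledger along every path, in the spirit of the oscillation inequalities for reflected processes (Dai and Williams, 1995). By construction,
\begin{equation}\label{step}
a_i\cdot(z_{t+1}-z_t)=-g_i(s_t)\quad\text{for all }i\in I_t .
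\end{equation}
Let $C$ be the maximum of $|a_i\cdot(\hat\phi_I(s)-\phi(y))|$ over all $i$, $s$, $y$, and admissible $I$. Let
\[
R_T=\max_i\ \max_{0\le t\le t'\le T}\Big(-\sum_{\tau=t}^{t'-1}g_i(s_\tau)\Big)\ \ge 0 .
\]
We claim that
\begin{equation}\label{path}
M:=\max_{t\le T}\omega(z_t)\le(C+R_T)/\delta .
\end{equation}
Suppose $M>0$, and choose $i$ and $t'\le T$ with $a_i\cdot z_{t'}/r_i=M$. Let $t<t'$ be the last earlier period with $a_i\cdot z_t/r_i\le(1-\delta)M$. It exists because $z_0=0$. For $t<\tau<t'$ we have $a_i\cdot z_\tau/r_i>(1-\delta)M\ge(1-\delta)\omega(z_\tau)$, so $i\in I_\tau$. By (\ref{step}) and $r_i\ge1$,
\[
\delta M\le a_i\cdot(z_{t'}-z_t)\le C-\sum_{\tau=t+1}^{t'-1}g_i(s_\tau)\le C+R_T .
\]
This proves (\ref{path}). In view of (\ref{lossledger}), it remains to bound $\Ex R_T$. Let $G=\max_{i,s}|g_i(s)|$.

Under (N), $R_T=0$.

Under (Z), choose $\eta\in(0,1/G]$ such that $\eta G^2\le\ell_i(x)$ whenever $\ell_i(x)>0$. Condition on the past and on $x_t=x$. If $\ell_i(x)=0$, then $g_i(s_t)=0$ almost surely. Otherwise, as $\exp(v)\le1+v+v^2$ for $|v|\le1$, the conditional expectation of $\exp(-\eta g_i(s_t))$ is at most $1-\eta\ell_i(x)+\eta^2G^2\le1$. Thus $\Ex\exp(-\eta\sum_{\tau=t}^{t'-1}g_i(s_\tau))\le1$ for all $i$ and $t\le t'$. Summing gives $\Ex\exp(\eta R_T)\le m(T+1)^2$. By Jensen's inequality, $\Ex R_T\le\eta^{-1}\log\big(m(T+1)^2\big)$.

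Under (U), the sums $\xi_{i,t}=\sum_{\tau<t}(g_i(s_\tau)-\ell_i(x_\tau))$ form a martingale with $\Ex\,\xi_{i,T}^2\le G^2T$. Since $\ell_i\ge0$, we have $R_T\le2\sum_i\max_{t\le T}|\xi_{i,t}|$. Doob's $L^2$ inequality gives $\Ex R_T\le4mG\sqrt T$.
\end{proof}

For the full class of games covered by Duersch, Oechssler, and Schipper, the classification takes a simple form. Say that a signal $s$ \emph{reveals} $x$ if $\lambda_s(x)>0$ and $\lambda_s(x')=0$ for all $x'\neq x$.

\begin{cor}\label{all}
Let $F=\R^X$ with $|X|\ge2$. If every action is revealed by some signal, then $V_T=\Theta(1)$. Otherwise $V_T=\Theta(\sqrt T)$ if the $\lambda_s$ span $\R^X$, and $V_T=\Theta(T)$ if they do not.
\end{cor}

\begin{proof}
If every action is revealed, then every nonnegative function is a nonnegative combination of the $\lambda_s$, so (N) holds. Conversely, suppose (Z) holds, and apply it to the indicator function of $x$. Its estimator vanishes on all signals that other actions can generate, and has mean $1$ at $x$. So some signal reveals $x$. Finally, the span of the $\lambda_s$ contains the constants, so (U) says that this span is $\R^X$.
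\end{proof}

For smaller classes, much less has to be seen. We now turn to limited attention. Let $X=A^d$ with $|A|=q\ge2$, and write $x_W$ for the restriction of an action $x$ to a set $W$ of components. Let $\Gamma$ be a graph on $\{1,\dots,d\}$, and let $F_\Gamma$ consist of all scores
\[
f(x)=\sum_{v=1}^d f_v(x_v)+\sum_{vw\text{ an edge of }\Gamma}f_{vw}(x_v,x_w).
\]

\begin{defin}[Attention $k$]
Let $1\le k\le d$. The imitator has attention $k$ if his experiments are the deterministic procedures that read at most $k$ distinct components of the opponent's action. The choice of each component may depend on the values already read. The signal is the list of values read.
\end{defin}

Thus each $\lambda_s$ is the indicator function of a set $\{x:x_W=a\}$ with $|W|\le k$. If $k<d$, no action is ever revealed.

A \emph{tree decomposition} of $\Gamma$ is a tree whose nodes carry sets of vertices, called bags. Every vertex and every edge must lie in some bag, and the bags containing a given vertex must form a subtree. The \emph{treewidth} $\tw\Gamma$ is the least possible size of a largest bag, minus one. A \emph{bramble} is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. Seymour and Thomas (1993) proved that $\tw\Gamma\ge k$ if and only if there is a bramble such that every set of at most $k$ vertices is disjoint from one of its members.

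\begin{theo}\label{attention}
Let $F=F_\Gamma$, and let the imitator have attention $k$.
\begin{itemize}
\item[(i)] If $\tw\Gamma<k$, there is a rule with $L_T\le d^2q^{k-1}$ for all $T$.
\item[(ii)] Let $\tw\Gamma\ge k\ge2$. If $q>\binom dk$, or if $\Gamma$ has the complete graph $K_{k+1}$ as a minor, then $V_T=\Theta(\sqrt T)$.
\item[(iii)] If $\tw\Gamma\ge k=1$, then $V_T=\Theta(T)$.
\end{itemize}
\end{theo}

The rule in (i) is an online counterpart of dynamic programming on a tree decomposition (Bertel\`e and Brioschi, 1972). The use of brambles in (ii) follows Atserias, Bulatov, and Dalmau (2007) and Carbonnel, Romero, and \v{Z}ivn\'y (2018), who showed that treewidth limits the power of local consistency and of Sherali--Adams relaxations.

\medskip
\begin{proof}
(i) Take a rooted tree decomposition with nonempty bags $W_1,\dots,W_p$ of size at most $k$ and root $1$. By merging nodes, we may assume that no bag is contained in an adjacent one. Each bag is then the topmost bag of some vertex, so $p\le d$. Let $C_j$ be the intersection of $W_j$ with its parent's bag, with $C_1=\emptyset$. Then $|C_j|\le k-1$. Let $U_j$ be the union of the bags in the subtree rooted at $j$.

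For each node $j$ and each $a\in A^{C_j}$, the imitator stores a record $\theta_j(a)\in A^{U_j}$ that extends $a$. The initial records are arbitrary extensions. The root has a single record, which is a complete action. In each period he plays this action, draws a node $j$ uniformly, and reads the opponent's action $x$ on $W_j$. He then overwrites $\theta_j(x_{C_j})$ with the vector that agrees with $x$ on $W_j$ and, for each child $j'$ of $j$, with $\theta_{j'}(x_{C_{j'}})$ on $U_{j'}$. This is well defined, because $U_{j'}\cap W_j=C_{j'}$ and the sets $U_{j'}$ of different children meet only inside $W_j$.

Write the score as $f(x)=\sum_j\psi_j(x_{W_j})$, and let $\Psi_j:A^{U_j}\to\R$ be the sum of the terms in the subtree rooted at $j$. Consider the total value of the records,
\[
\Phi=\sum_{j=1}^p\ \sum_{a\in A^{C_j}}\Psi_j(\theta_j(a)).
\]
If the opponent plays $x$ and node $j$ is drawn, $\Phi$ changes by
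\[
\psi_j(x_{W_j})+\sum_{j'\text{ a child of }j}\Psi_{j'}\big(\theta_{j'}(x_{C_{j'}})\big)-\Psi_j\big(\theta_j(x_{C_j})\big).
\]
When we sum over $j$, all record terms cancel except that of the root. The sum is therefore $f(x)-f(y)$, where $y$ is the imitator's current action. Hence
\[
\Ex\sum_{t<T}\big(f(x_t)-f(y_t)\big)=p\,\Ex[\Phi_T-\Phi_0].
\]
Now take two extensions of the same $a\in A^{C_j}$ to $U_j$, and complete them in the same way outside $U_j$. Bags outside the subtree meet $U_j$ only within $C_j$. So the difference between the two values of $\Psi_j$ is a difference between two values of $f$, and is at most $\osc f$. It follows that $L_T\le p\sum_jq^{|C_j|}\le d^2q^{k-1}$.

\medskip
(ii) Since $k\ge2$, the $\lambda_s$ span all functions of two components, so (U) holds. By Theorem~\ref{main} it suffices to show that (Z) fails.

There is a bramble $\mathcal B$ such that every set of at most $k$ vertices misses a member, and every vertex lies in at most $q-1$ members. If $q>\binom dk$, take the bramble of Seymour and Thomas and retain, for each set of $k$ vertices, one member disjoint from it. If there is a $K_{k+1}$ minor, take its $k+1$ disjoint branch sets.

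Fix a value $0\in A$. At each vertex $v$, assign distinct nonzero values to the members containing $v$. Say that $v$ \emph{carries} $B$ in the action $x$ if $x_v$ is the value assigned to $B$ at $v$. Call an edge \emph{bad} if its ends carry two different members, or if both ends lie in some member $B$ and exactly one of them carries $B$. Fix a vertex $v_B$ in each $B\in\mathcal B$, and define
\[
\ell(x)=1-\#\{B:\ v_B\text{ carries }B\}+d\cdot\#\{\text{bad edges}\}.
\]
Then $\ell\in F_\Gamma$, and we claim that $\ell\ge0$. A vertex carries at most one member, so the first count is at most $d$. This settles the case in which some edge is bad. Suppose no edge is bad. By connectedness, a member that is carried by one of its vertices is carried by all of them. Two different such members would be disjoint, and hence joined by an edge, which would be bad. So the first count is at most $1$, and the claim follows.

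Let $x^B$ be the action in which all vertices of $B$ carry $B$ and all other components are $0$. It has no bad edge, so $\ell(x^B)=0$. The action $\mathbf 0=(0,\dots,0)$ has $\ell(\mathbf 0)=1$. A signal generated by $\mathbf 0$ reports zeros on at most $k$ components. It is therefore also generated by $x^B$ for a member $B$ that avoids these components. An estimator of $\ell$ that is exact at zero would thus have mean $0$ at $\mathbf 0$, a contradiction.

\medskip
(iii) The graph has an edge, so $F_\Gamma$ contains a function that is not a sum of functions of single components. Such a function is outside the span of the $\lambda_s$, and (U) fails.
\end{proof}

If $k=d$, we can use a single bag in (i). The rule is then tit-for-tat, and the bound $p\sum_jq^{|C_j|}$ equals $1$, as in Duersch, Oechssler, and Schipper. We close with two examples. The first shows that all four cases of Theorem~\ref{main} occur.

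\begin{ex}[Effort with misreporting]
\upshape
Consider the game from the Introduction, now with $\alpha\in[0,1/2]$. Here $F$ consists of the affine functions on $\{0,1,2,3\}$, and the facet scores are positive multiples of $x$ and $3-x$. For $\alpha<1/2$ the four functions $\lambda_s$ are linearly independent, so (\ref{table}) is the only estimator of $x$. It is exact at zero, and it is nonnegative if and only if $\alpha\le1/3$. The score $3-x$ is symmetric. For $\alpha=1/2$ efforts $1$ and $2$ are indistinguishable, and (U) fails. By Remark~\ref{facets} and Theorem~\ref{main}, the minimax loss is bounded for $\alpha\le1/3$, of order $\log T$ for $1/3<\alpha<1/2$, and linear for $\alpha=1/2$.

Now enlarge $F$ to all quadratic functions, and let $0<\alpha<1/2$. Condition (U) still holds. An estimator of $(x-1)^2$ that is exact at zero would vanish on the reports $1$ and $2$, and so could not have mean $1$ at effort $2$. Hence the minimax loss is of order $\sqrt T$.
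\end{ex}

\begin{ex}[Multiproduct Cournot duopoly]
\upshape
Two firms each choose outputs of $d\ge3$ products from a finite grid with at least two points. Profits are $\pi(x,y)=\sum_vx_v(b_v-x_v-y_v)-c(x)$, where the joint cost $c$ is an unknown element of $F_\Gamma$. The score $\sum_v(b_vx_v-x_v^2)-c(x)$ then ranges over $F_\Gamma$. By Theorem~\ref{attention}, the least attention that permits bounded loss is $2$ if cost interactions run along a line, and $3$ if they run around a circle. If all pairs of products interact, it is $d$. In that case an imitator who can check all but one of his rival's outputs in every period has minimax loss of order $\sqrt T$.
\end{ex}

\section{Discussion}\label{discussion}

In finite games, the bounded loss of tit-for-tat can be recovered under imperfect monitoring exactly when nonnegative scores have nonnegative estimators. Statistical identification of the opponent's play is not enough. For instance, if every action can generate every signal, then an estimator that is exact at zero vanishes identically. So (Z) fails, and the minimax loss is at least of order $\sqrt T$ however small the noise. On the other hand, Theorem~\ref{attention} shows that an imitator can do without most of the opponent's action if he sees suitable parts of it exactly.

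The lower bounds rest on the imitator's ignorance of the score. One who knows $f$, or learns it from payoffs, can simply play a maximizer of $f$. The results nevertheless say something about a known game. With $F$ spanned by the constants and a given nonconstant score, $V_T$ measures how closely one player can force the two expected total payoffs to be equal. Theorem~\ref{main} thus also determines how much of the equalizing property in Ueda (2022) survives imperfect monitoring, for strategies with any memory.

Some questions remain. All our upper bounds hold against an opponent who sees the signals, and the lower bounds of order $\sqrt T$ and $T$ use opponents who ignore them. Only the logarithmic lower bound needs the signals to be public. We have not determined the rate with private signals when (Z) holds and (N) fails. We also do not know the least $q$ for which Theorem~\ref{attention}(ii) holds for all graphs of treewidth at least $k$. Finally, our arguments do not cover infinite action sets, or signals whose informativeness depends on the imitator's own action.

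\end{document}
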